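# On smoothness and the complexity of optimization over the standard simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far smoothness reduces the time needed to minimize a function over the standard simplex in $\mathbb{R}^m$ to within an additive error $\epsilon$. For functions with bounded Hessian, and for polynomials of fixed degree and bounded range, the known schemes take time $m^{O(1/\epsilon)}$. We show that time $\epsilon^{-O(1/\epsilon)}m^{O(\epsilon^{-2/\min\{r,4\}})}$ suffices if the derivatives of orders $2,\dots,r$ are bounded in the Euclidean norm, independently of $m$. The exponent of $m$ is optimal up to a constant factor: for $r\le4$ among algorithms that only use function values, and for $r\ge 4$ under the randomized Gap Exponential Time Hypothesis. We also obtain the exponent $O(\epsilon^{-1/2})$ for polynomials of any fixed degree with bounded Lipschitz constant, and a constant exponent when the degree is two. A constant exponent is impossible in degree three, unless FPT = W[1].

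**Keywords:** global optimization, standard simplex, approximation scheme, derivative free optimization, parameterized complexity

**AMS classification:** 90C60, 90C26, 90C56, 68Q27.

## 1 Introduction

We consider the problem of approximating

$$\underline f:=\min\{f(x):x\in\Delta_m\},\qquad \Delta_m:=\Big\{x\in\mathbb{R}^m:\ \sum_{i=1}^m x_i=1,\ x\ge0\Big\},$$

when the dimension $m\geq 2$ is large. The error bounds of De Klerk, Den Hertog and Elabwabi [12] show that an additive error $\epsilon$ can be reached in time $m^{O(\epsilon^{-2})}$ if the first derivative of $f$ is bounded, and in time $m^{O(\epsilon^{-1})}$ if the second derivative is bounded. Does every further derivative lower the exponent again?

We show that the third derivative lowers it to $O(\epsilon^{-2/3})$ and the fourth to $O(\epsilon^{-1/2})$. Under a standard complexity hypothesis, the improvement stops there.

### 1.1 Approximate minimizers and running time

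**Definition 1.1** *A point $x\in\Delta_m$ is an $\epsilon$-minimizer of $f$ if $f(x)\le\underline f+\epsilon$.*

In the language of [12], $f(x)$ is then an implementable $\epsilon$-approximation in the weak sense. Throughout, $0<\epsilon\le1/2$.

A polynomial is given by its rational coefficients. A general function is given by a polynomial-time procedure that returns its value, assumed rational, at a rational point. We count evaluations and arithmetic operations. All numbers in our algorithms have bit size polynomial in $m$, $1/\epsilon$ and the description of $f$. Randomized algorithms must succeed with probability at least $2/3$.

Two of our lower bounds use the following hypothesis [16, 18]; see also [10, Conjecture 2.5].

**Assumption 1 (randomized Gap-ETH)** *There are constants $\delta,\gamma,B>0$ with the following property. Consider 3-CNF formulas with $N$ clauses in which each variable occurs at most $B$ times. No randomized algorithm with running time $O(2^{\gamma N})$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\delta N$ clauses.*

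Bounding the number of occurrences loses no generality, by the linear-size reduction in [22].

### 1.2 Known complexity results

The basic algorithm evaluates $f$ on the grid $\Delta(m,n):=\{x\in\Delta_m:nx\in\mathbb{N}_0^m\}$. If the Hessian of $f$ has spectral norm at most $1$ on $\Delta_m$, then [12, §§3–4]

$$\min_{x\in\Delta(m,n)}f(x)-\underline f\le\frac1{2n}.\tag{1.1}$$

If $f$ is a polynomial of degree at most $d$ with maximum $\bar f$ on $\Delta_m$, then

$$\min_{x\in\Delta(m,n)}f(x)-\underline f\le\frac{C_d}{n}(\bar f-\underline f)\qquad(n\ge d),\tag{1.2}$$

where $C_d$ depends only on $d$. This is due to Bomze and De Klerk [5] for $d=2$, and to De Klerk, Laurent and Parrilo [13] in general; see also [14].

Both bounds give running time $m^{O(1/\epsilon)}$. This is still the bound quoted for a single polynomial in the recent work of Bernasconi et al. [4]. Sparsification arguments that exploit norm bounds or Lipschitz continuity [3, 11] give exponents of order $\epsilon^{-2}$.

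Grid search cannot profit from more smoothness, since for $f(x)=\frac12\|x\|^2$ and $m\ge n$ its error is $\frac12(\frac1n-\frac1m)$. For each individual polynomial the error is $O(1/n^2)$ [15], but the example shows that the constant is not uniform in $m$. The interpolation scheme of [12] for infinitely differentiable functions also ends with a grid search. We know of no earlier scheme with an exponent $o(1/\epsilon)$ for any of the classes below.

### 1.3 New results

**Notation**

The norm $\|\cdot\|$ is Euclidean, and $\|D^jf\|$ is the supremum of $|\partial_\xi^jf(x)|$ over $x\in\Delta_m$ and unit vectors $\xi\in\mathbb{R}^m$. We write $[m]=\{1,\dots,m\}$. For $y\ge0$ we call $|y|:=\sum_iy_i$ the *mass* of $y$. The vector $y_X$ agrees with $y$ on $X\subseteq[m]$ and is zero elsewhere. Implied constants may depend on the fixed integers $r$ and $d$, but not on $m$, $\epsilon$ or $f$.

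**Two families of function classes**

For $r\ge2$ and $d\ge2$, let

$$\mathcal S_r:=\{f\in C^r(\Delta_m):\ \|D^jf\|\le1\ \ (j=2,\dots,r)\},$$

$$\mathcal P_d:=\{\text{polynomials } f:\ \deg f\le d,\ \ |f(x)-f(x')|\le\|x-x'\|\ \ (x,x'\in\Delta_m)\}.$$

Any other constant in place of $1$ is handled by rescaling. The class $\mathcal S_2$ is the bounded Hessian class of [12]. It is pointed out in [12] that a polynomial of fixed degree need not have a dimension-free Lipschitz constant; the class $\mathcal P_d$ imposes both conditions.

**Main results**

**Theorem 1.1** *Fix $r,d\ge2$. An $\epsilon$-minimizer of $f$ can be computed deterministically in time $\epsilon^{-O(1/\epsilon)}\,m^{O(\kappa)}$, where*

$$\kappa=\begin{cases}\epsilon^{-2/\min\{r,4\}}&\text{for } f\in\mathcal S_r,\\ \epsilon^{-1/2}&\text{for } f\in\mathcal P_d,\\ 1&\text{for } f\in\mathcal P_2.\end{cases}$$

*The algorithm for $\mathcal S_r$ uses only values of $f$.*

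**Theorem 1.2** *The following lower bounds hold for computing an $\epsilon$-minimizer.*

*(a) For each $r\ge2$ there is a $c>0$ such that, for small $\epsilon$ and $m\ge\epsilon^{-2}$, every randomized algorithm for $\mathcal S_r$ that uses only function values needs $m^{c\epsilon^{-2/r}}$ of them in the worst case.*

*(b) Under Assumption 1 there is a $c>0$ such that, for each sufficiently small fixed $\epsilon$, time $O(m^{c/\sqrt\epsilon})$ is impossible. This holds even for explicitly given polynomials that lie in $\mathcal P_4$ and in every $\mathcal S_r$.*

*(c) Under Assumption 1, time $2^{o(1/\epsilon)}m^{O(\epsilon^{-2/3})}$ is impossible, even for polynomials that lie in $\mathcal P_2$ and in every $\mathcal S_r$.*

*(d) Unless FPT = W[1], no deterministic algorithm for $\mathcal P_3$ runs in time $g(\epsilon)m^{O(1)}$ with $g$ computable.*

Under these hypotheses the exponent $\kappa$ has the right order for every $\mathcal S_r$, and for $\mathcal P_d$ with $d\ge4$. By (c), an exponential factor in $1/\epsilon$ cannot be avoided when the exponent is lowered as in Theorem 1.1. Part (a) is a classical type of argument [21], included for completeness.

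The number four arises as follows. After guessing the $s$ largest coordinates of a solution, we are left with a vector $y$ with $\|y\|^2\le1/s$. The quadratic and cubic terms in $y$ are too large to ignore, but they are sparse, and $O(s)$ further guesses suffice to deal with them. The quartic terms have size $1/s^2$, and the monomials $y_i^2y_j^2$ can encode an arbitrary graph.

## 2 Sparse polynomials

In this section and the next we fix integers $d\ge2$, $n\ge2$ and $1\le s\le n$. Write a polynomial of degree at most $d$ as

$$q(y)=q(0)+\sum_{j=1}^d\ \sum_{i\in[m]^j}A_j(i)\,y_{i_1}\cdots y_{i_j},\tag{2.1}$$

with symmetric arrays $A_j$. A *fiber* of $A_j$ is a vector obtained by fixing $j-1$ of its indices.

**Definition 2.1** *The polynomial $q$ is sparse if, for $2\le j\le d$, all entries of $A_j$ lie in $[-1,1]$ and each fiber of $A_j$ has at most $n^2$ nonzero entries. An edge is a tuple $i\in[m]^j$ with $j\ge2$ and $A_j(i)\ne0$.*

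Let $q$ be sparse. Entries of tuples are always counted by position, so repeated entries count more than once. For $X\subseteq[m]$, put

$$\mathcal N(X):=X\cup\{v:\ (i_1,\dots,i_{j-1},v)\text{ is an edge for some }j\text{ and some }i_1,\dots,i_{j-1}\in X\}.$$

The map $\mathcal N$ is monotone, and

$$|\mathcal N(X)|\le|X|+dn^2|X|^{d-1}.\tag{2.2}$$

We write $\mathcal N^1=\mathcal N$ and $\mathcal N^2=\mathcal N\circ\mathcal N$. If $v\in\mathcal N^t(X)$ with $t\le2$, then $v\in\mathcal N^t(X')$ for some $X'\subseteq X$ with $|X'|\le d^2$.

Given $y\ge0$, the *weight* of a tuple $i$ is $y_{i_1}\cdots y_{i_j}$. Let $W(y,X)$ be the total weight of the edges with at least three entries outside $X$. It can only decrease when $X$ grows.

The next lemma is the source of the square root in Theorem 1.1: a guess of $O(s)$ coordinates leaves an error $O(s^{-2})$. Guessing a sample of the solution goes back to Arora, Karger and Karpinski [1], and the count of essential samples follows the sampling lemmas of computational geometry [17].

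**Lemma 2.1** *For every $y\ge0$ with $|y|\le1$ there is a set $Z\subseteq[m]$ with $|Z|\le2s$ and $W(y,\mathcal N^2(Z))=O(s^{-2})$.*

**Proof.** Scaling $y$ up increases all weights, so we may assume $|y|=1$. Draw $z_1,\dots,z_s$ independently from the distribution $y$, and let $Z_0=\{z_1,\dots,z_s\}$. For a tuple $i\in[m]^j$ and $I\subseteq[j]$, write $i_I=\{i_a:a\in I\}$.

Call $i$ *exceptional* if there are $t\in\{1,2\}$, a position $l$, and a set $I\subseteq[j]\setminus\{l\}$ with $|I|\ge2$ that is inclusion-minimal subject to

$$i_l\in\mathcal N^t(Z_0\cup i_I).$$

To bound the expected weight of these tuples, fix $j,t,l,I$, draw the entries of $i$ independently from $y$, and condition on $i_l=v$. Consider the $s+|I|$ samples $z_1,\dots,z_s$ and $i_a$ $(a\in I)$. Call one of them *essential* if $v$ lies in $\mathcal N^t$ of all the samples, but no longer does when that sample is deleted. At most $d^2$ samples are essential. The samples are exchangeable, so two prescribed ones are both essential with probability at most

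$$\binom{d^2}{2}\Big/\binom{s+2}{2}\le\frac{d^4}{s^2}.$$

If $I$ is minimal, then all samples indexed by $I$ are essential. There are $O(1)$ choices of $j\le d$, $t$, $l$ and $I$. We can therefore fix $Z_0$ so that the exceptional tuples have total weight $O(s^{-2})$.

Now put $\Gamma(v):=\mathcal N^2(Z_0\cup\{v\})$. Start with $Z_1=\emptyset$. As long as some $\Gamma(v)$ carries $y$-mass more than $1/s$ outside $\bigcup_{v'\in Z_1}\Gamma(v')$, add $v$ to $Z_1$. This happens at most $s$ times. With $Z=Z_0\cup Z_1$ and $X=\mathcal N^2(Z)$ we obtain

$$|y_{\Gamma(v)\setminus X}|\le1/s\qquad\text{for all }v\in[m].\tag{2.3}$$

Let $i\in[m]^j$ be a non-exceptional edge with at least three entries outside $X$, and let $i_l$ be one of them. Since $i$ is an edge, $i_l\in\mathcal N(Z_0\cup i_I)$ holds for $I=[j]\setminus\{l\}$. A minimal such $I$ is nonempty because $i_l\notin X$. It has at most one element because $i$ is not exceptional. Hence $i_l\in\mathcal N(Z_0\cup\{i_a\})$ for some $a\ne l$.

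Choose a position $l'\notin\{l,a\}$ with $i_{l'}\notin X$, and let $I_0=[j]\setminus\{l,l'\}$. Since $a\in I_0$, the entries in all positions other than $l'$ lie in $\mathcal N(Z_0\cup i_{I_0})$. Thus $i_{l'}\in\mathcal N^2(Z_0\cup i_{I_0})$. Passing to a minimal subset of $I_0$ as before gives a single position $a'$. Altogether,

$$i_l\in\Gamma(i_a)\setminus X,\qquad i_{l'}\in\Gamma(i_{a'})\setminus X,\qquad a,a'\notin\{l,l'\}.$$

For fixed $j,l,l',a,a'$ these tuples have total weight at most $s^{-2}$, as one sees by summing over $i_l$ and $i_{l'}$ first and using (2.3). There are $O(1)$ such choices. □

## 3 Minimizing a sparse polynomial on a grid

Let $\Lambda:=\frac1n\mathbb{N}_0^m$. We minimize a sparse polynomial $q$ over a nonempty set

$$Y:=\{y\in\Lambda:\ |y|=\mu,\ \ y_i\le b\ (i\in[m])\},\qquad 0<\mu,b\le1.$$

The method combines a sunflower-type exchange with a bounded search tree, two standard devices in parameterized algorithms [9]. For $d=2$ the problem is close to fixed-cardinality optimization in graphs of bounded degree, as studied by Cai, Chan and Chan [7].

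### 3.1 Exchanging pieces of a solution

A *state* is a pair $(X,u)$ with $u\in\Lambda$, $\operatorname{supp}u\subseteq X\subseteq[m]$ and $|u|\le\mu$. A point $y\in Y$ *extends* the state if $y_X=u$.

Each state defines a graph $G$ on $[m]\setminus X$. Distinct vertices $v,v'$ are adjacent if there is an edge $(v,v',i_3,\dots,i_j)$ of $q$, with $j\geq2$ and $i_3,\dots,i_j\in\operatorname{supp}u$. Since $|\operatorname{supp}u|\le n$, the degrees in $G$ are $n^{O(1)}$ by (2.2).

A *piece* is a nonzero $w\in\Lambda$ with mass at most $1$ and entries at most $b$, whose support is a connected set of vertices of $G$. Its *cost* is $q(u+w)-q(u)$. A piece can be built by adding one unit $1/n$ at a time, each on or next to the current support. Hence there are at most $m\,n^{O(t)}$ pieces of mass $t/n$, and they can be enumerated in this way.

Let $R:=n+dn^{d+1}$ and $M:=nR+1$. For each $t\in[n]$ we build a list $\mathcal L_t$ greedily. In each round we append a cheapest piece of mass $t/n$ whose support is disjoint from the supports already in $\mathcal L_t$. We stop after $M$ rounds, or when no such piece is left. Let $K=K(X,u)$ be the union of the supports in all the lists. Then $|K|\le Mn^2=n^{O(1)}$.

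If $y$ extends $(X,u)$, its *components* are the restrictions of $y$ to the connected components of the subgraph of $G$ induced by $\operatorname{supp}(y-u)$. They are pieces.

**Lemma 3.1** *Let $y\in Y$ extend $(X,u)$. Suppose that $y_K=0$ and that all components of $y$ have mass at most $\theta$. Then there is a $y'\in Y$ such that $y'-u$ lies in $\Lambda$, is supported in $K$, and*

$$q(y')\le q(y)+W(y,X)+d^5\theta^2.$$

*If $d=2$, one can achieve $q(y')\le q(y)$.*

**Proof.** For pieces $v_1,\dots,v_\nu$ with disjoint supports, call an edge *mixed* if it lies in the support of $u+\sum_c v_c$ and meets the supports of at least two of the $v_c$. Expanding (2.1) gives

$$\Big|\,q\Big(u+\sum_cv_c\Big)-q(u)-\sum_c\operatorname{cost}(v_c)\Big|\le\text{total weight of the mixed edges},\tag{3.1}$$

where weights refer to $u+\sum_cv_c$.

First apply this to the components $w_1,\dots,w_\nu$ of $y$. A mixed edge with only two entries outside $X$ would join two components in $G$. So every mixed edge has at least three such entries, and

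$$q(u)+\sum_c\operatorname{cost}(w_c)\le q(y)+W(y,X).\tag{3.2}$$

Since $w_c$ vanishes on $K$, it was available in every round for the list $\mathcal L_{n|w_c|}$. This list therefore has $M$ members, none more costly than $w_c$. Choose $v_c$ from it uniformly at random, independently for each $c$, and put

$$U_c:=\operatorname{supp}u\cup\bigcup_{c'\ne c}\operatorname{supp}v_{c'}.$$

Then $|U_c|\le n$, so $|\mathcal N(U_c)|\le R$. The members of a list have disjoint supports. Hence, given the other choices, $\operatorname{supp}v_c$ meets $\mathcal N(U_c)$ with probability at most $R/M$. As $\nu R/M<1$, there is a choice for which this happens for no $c$.

For this choice the supports are disjoint, so $y':=u+\sum_cv_c\in Y$. No mixed edge has exactly one entry in $\operatorname{supp}v_c$, because that entry would lie in $\mathcal N(U_c)$. Every mixed edge thus has two entries in one piece and two in another. The total weight of such edges is at most

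$$d^5\Big(\sum_c|v_c|^2\Big)^2\le d^5\theta^2.$$

The bound now follows from (3.1) and (3.2). If $d=2$, there are no mixed edges in either application of (3.1). □

### 3.2 The search algorithm

**Theorem 3.1** *For sparse $q$, a point $y\in Y$ with $q(y)\le\min_Yq+O(s^{-2})$ can be computed in time $n^{O(n)}m^{O(s)}$. If $d=2$, an exact minimizer over $Y$ can be computed in time $n^{O(n)}m^{O(1)}$.*

**Proof.** The procedure Search$(X,u)$ computes $K=K(X,u)$ and then does the following.

1. It records all points $u+v\in Y$ with $v\in\Lambda$ supported in $K$.
2. It calls Search$(X\cup\operatorname{supp}v,\ u+v)$ for each nonzero $v\in\Lambda$ with $|u+v|\le\mu$ such that either (i) $v$ is supported in $K$, or (ii) $v$ is a piece of mass more than $1/s$.

We start the procedure from all states $(\mathcal N^2(Z),u)$ with $|Z|\le2s$, and return the best recorded point.

Let $y^*$ minimize $q$ on $Y$. By Lemma 2.1, it extends a starting state with $W(y^*,X)=O(s^{-2})$. If $y^*_K\ne0$, follow the call of type (i) with $v=y^*_K$. Otherwise, if $y^*$ has a component of mass more than $1/s$, follow the call of type (ii) with that component. In both cases $y^*$ extends the new state, $W(y^*,X)$ does not increase, and $|u|$ grows by at least $1/n$. We therefore reach a state where Lemma 3.1 applies with $\theta=1/s$. Step 1 then records a point of value at most $q(y^*)+O(s^{-2})$.

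By (2.2), $|\mathcal N^2(Z)|=n^{O(1)}$, so there are at most $(m+1)^{2s}n^{O(n)}$ starting states. In a chain of calls the masses of the vectors $v$ sum to at most $1$. There are thus at most $3^n$ possible sequences of masses and types, and type (ii) occurs at most $s$ times. A vector of mass $t/n$ can be chosen in $n^{O(t)}$ ways for type (i), and in $m\,n^{O(t)}$ ways for type (ii). Each starting state therefore leads to at most $n^{O(n)}m^s$ calls, and the work within one call is $n^{O(n)}m^{O(1)}$.

If $d=2$, we start only from $(\emptyset,0)$, omit the calls of type (ii), and use the last statement of Lemma 3.1. □

## 4 Complexity analysis using sparse approximation

We now replace $f$ by sparse polynomials. Let $e$ be the all-ones vector, and define

$$F(y):=f\big(y+(1-|y|)e/m\big)\qquad\text{on}\qquad\Sigma_m:=\{y\ge0:\ |y|\le1\}.$$

Then $F=f$ on $\Delta_m$. The affine map inside $f$ sends $\Sigma_m$ to $\Delta_m$, and its linear part is the orthogonal projection $I-ee^T/m$. Hence $F$ inherits the derivative bounds and the Lipschitz constant of $f$.

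**Lemma 4.1** *Let $T$ have the form (2.1), where all fibers with $j\ge2$ have Euclidean norm at most $1/2$. Suppose we know $T(0)$, and symmetric arrays that approximate the $A_j$ entrywise to within $1/n$. Then we can compute in time $m^{O(1)}$ a sparse $q$ with $|q-T|\le3d/n$ on $\Sigma_m$.*

**Proof.** For $j\ge2$, replace the approximate entries of modulus at most $2/n$ by zero. A surviving entry has modulus at most $1/2+1/n\le1$. Its true value exceeds $1/n$ in modulus, so each fiber has at most $n^2$ survivors. Every entry is now correct to within $3/n$. Since $|y|\le1$, each homogeneous part changes by at most $3/n$. □

**Lemma 4.2** *Let $f\in\mathcal S_r$ with $r\ge3$, let $s=\lceil n^{2/r}\rceil$, and let $h\in\Lambda$ with $|h|<1$. From values of $f$ we can compute in time $m^{O(1)}$ a sparse $q_h$ of degree at most $r-1$ such that*

$$|F(h+y)-q_h(y)|\le3r/n\qquad\text{whenever }\ 0\le y_i\le1/s\ \ (i\in[m])\ \text{ and }\ |h+y|\le1.$$

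**Proof.** By a theorem of Banach [2], a symmetric multilinear form on a Euclidean space has the same norm as its restriction to the diagonal. Thus

$$|\partial_{\xi_1}\cdots\partial_{\xi_j}F|\le1\ \text{ on }\Sigma_m\qquad(2\le j\le r)\tag{4.1}$$

for all unit vectors $\xi_1,\dots,\xi_j$.

Let $T$ be the Taylor polynomial of degree $r-1$ of $y\mapsto F(h+y)$. Its arrays are $\partial_{i_1}\cdots\partial_{i_j}F(h)/j!$. By (4.1), their fibers have norm at most $1/2$ for $j\ge2$. For $y$ as in the statement we have $\|y\|^2\le1/s$, so $|F(h+y)-T(y)|\le s^{-r/2}\le1/n$.

Estimate $\partial_{i_1}\cdots\partial_{i_j}F(h)$, for $1\le j<r$, by the mixed forward difference quotient with step $1/(rn)$. All points used lie in $\Sigma_m$, because $|h|\le1-1/n$. The quotient is an average of the same derivative over points within distance $1/n$ of $h$. By (4.1) for order $j+1$, its error is at most $1/n$. Now apply Lemma 4.1. □

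**Proof of Theorem 1.1.** In each case we obtain an error $O(1/n)$, and then take $n=\lceil C/\epsilon\rceil$ for a large enough constant $C$.

*The classes $\mathcal S_r$.* The case $r=2$ is (1.1), and $\mathcal S_r\subseteq\mathcal S_4$ for $r\ge4$. So let $r\in\{3,4\}$ and $s=\lceil n^{2/r}\rceil$. Note that $s^{-2}\le1/n$.

Run through all $h\in\Lambda$ with $|h|\le1$ and at most $s$ nonzero entries. There are at most $(mn+1)^s$ of them. If $|h|=1$, record $h$. Otherwise form $Y$ with $\mu=1-|h|$ and $b=1/s$. If $Y\ne\emptyset$, apply Theorem 3.1 to $q_h$, and record $h+y$ for the point $y$ that it returns. Output the recorded point with the least value of $f$. The running time is $n^{O(n)}m^{O(s)}$.

Let $x^*$ minimize $f$ on $\Delta(m,n)$. Write $x^*=h+y^*$, where $h$ consists of the entries that exceed $1/s$. This $h$ is among those tried. If $y^*=0$, then $x^*$ is recorded. Otherwise $y^*\in Y$, and the point recorded for $h$ satisfies

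$$f(h+y)\le q_h(y)+\frac{3r}n\le q_h(y^*)+O(s^{-2})+\frac{3r}n\le f(x^*)+O(1/n).$$

The claim follows from (1.1).

*The classes $\mathcal P_d$.* Now $F$ is a polynomial of degree at most $d$, and its coefficients can be computed in time $m^{O(1)}$. It is $1$-Lipschitz on the convex body $\Sigma_m$, so $|\partial_\xi F|\le1$ there for every unit vector $\xi$.

Fix $i_1,\dots,i_{j-1}$, and set all other variables in $\partial_\xi F$ to zero. We obtain a polynomial of degree less than $d$, in fewer than $d$ variables, that is bounded by $1$ on the corresponding simplex. All norms on such a space of polynomials are equivalent. Hence

$$|\partial_{i_1}\cdots\partial_{i_{j-1}}\partial_\xi F(0)|\le\gamma_d$$

for a positive integer $\gamma_d$ depending only on $d$. Since $\xi$ is arbitrary, Lemma 4.1 applies to $T=F/\gamma_d$.

Apply Theorem 3.1 to the resulting sparse polynomial, with $\mu=b=1$ and $s=\lceil\sqrt n\rceil$. Then $Y=\Delta(m,n)$, and we find a point whose $f$-value is within $O(1/n)$ of the grid minimum. Since $\bar f-\underline f\le\sqrt2$, the claim follows from (1.2). For $d=2$ we use the second part of Theorem 3.1. □

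**Remarks**

Lemma 4.2 holds for every $r\ge3$. If we minimize each $q_h$ by exhaustive search, then for fixed $\epsilon$ we need only $m^{O(\epsilon^{-2/r})}$ values of $f$. The barrier at $r=4$ therefore concerns computation, not information.

There is also a version with relative error. Suppose that $\|D^jf\|\le L(\bar f-\underline f)$ for $j=2,3,4$ and a constant $L$. By (1.1), applied to multiples of $f$ and $-f$, the values on $\Delta(m,\lceil2L\rceil)$ determine $\bar f-\underline f$ within a factor two. After rescaling, Theorem 1.1 gives error $\epsilon(\bar f-\underline f)$ with exponent $O(\epsilon^{-1/2})$, the constants now depending on $L$.

## 5 Lower bounds

### 5.1 Algorithms that use function values

**Proof of Theorem 1.2(a).** Let $k=2\lfloor c'\epsilon^{-2/r}\rfloor$ for a small constant $c'\le1/4$, so that $m\ge4k^2$. Choose a prime $Q\in[m/(2k),m/k]$. Then $Q\ge\sqrt m>k$, and we may identify $[k]\times\mathbb F_Q$ with a subset of $[m]$.

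For each polynomial $\phi$ over $\mathbb F_Q$ of degree less than $k/2$, let $x_\phi\in\Delta_m$ be uniform on $\{(t,\phi(t)):t\in[k]\}$. These $Q^{k/2}\ge m^{k/4}$ points have mutual distances greater than $k^{-1/2}$.

Fix a smooth $\psi:\mathbb{R}\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$, and put

$$f_\phi(x):=-2\epsilon\,\psi\big(4k\|x-x_\phi\|^2\big).$$

Restricting to a line shows that $\|D^jf_\phi\|=O(\epsilon k^{j/2})$. So $f_\phi\in\mathcal S_r$ if $c'$ is small. The sets $\{f_\phi\ne0\}$ are disjoint, and each contains all $\epsilon$-minimizers of its function.

Take an algorithm that makes at most $T$ evaluations, fix its random bits, and answer all evaluations by zero. The evaluation points and the output meet at most $T+1$ of these sets, and the algorithm fails for every other $\phi$. Averaging over the random bits gives $T+1\ge\frac23m^{k/4}$. □

### 5.2 Quartic polynomials

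We need a gap version of the stable set problem which, in the complementary graph, is the densest $k$-subgraph problem. Manurangsi, Rubinstein and Schramm [19] obtained a tight time bound for that problem from a planted clique hypothesis. Reductions from satisfiability through partial assignments appear in [6, 10]. Our construction borrows the partial assignments and the random sampling of vertices from these papers. We give a direct analysis with the parameters we need.

**Lemma 5.1** *For each $\delta\in(0,1)$ there are $a,k_0>0$ and $\eta\in(0,1)$ such that the following holds for each fixed $k\ge k_0$ and all large $N$. From a 3-CNF formula with $N$ clauses one can sample a graph on $m\le41k\,e^{2aN/k}$ vertices, in time polynomial in $m$ and $N$, such that with probability at least $0.9$:*

1. *if the formula is satisfiable, the graph has a stable set of size $2k$;*
2. *if every assignment violates at least $\delta N$ clauses, any $k$ vertices span more than $\eta k^2$ edges.*

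**Proof.** Choose an integer $a$ with $(3e^{-a})^{\delta/2}\le1/12$. Then choose $\eta$ and $k_0>a$ so that, for $k\ge k_0$,

$$\beta:=ae^{8a}\sqrt{1/k+4\eta}\le e^{-a}.$$

Put $\rho=a/k$, $\pi=(1+2\rho)^{-N}$ and $m=\lceil40k/\pi\rceil$.

We may assume that each clause has exactly three literals, possibly repeated. A *label* is a vector $\lambda\in\{0,1,2,3\}^N$. A nonzero entry $\lambda(c)$ selects that literal of clause $c$. Give each of the $m$ vertices an independent random label, whose entries are independent and take the values $0,1,2,3$ with probabilities proportional to $1-\rho,\rho,\rho,\rho$. Join two vertices if their labels have different nonzero entries in some clause, or if one selects a literal and the other its negation.

Suppose the formula is satisfiable. Let $\sigma\in\{1,2,3\}^N$ select literals that are true under a satisfying assignment. With probability $\pi$, a label agrees with $\sigma$ in all its nonzero entries. The vertices with such labels form a stable set. Its size is binomial with mean at least $40k$, so statement 1 follows from Chebyshev's inequality.

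Now suppose that every assignment violates at least $\delta N$ clauses. For each $\sigma\in\{1,2,3\}^N$, fix a maximal family $\mathcal M(\sigma)$ of disjoint pairs of clauses in which $\sigma$ selects opposite literals. The remaining clauses can be satisfied simultaneously, so $|\mathcal M(\sigma)|\ge\delta N/2$.

Fix $k$ vertices and a graph $H$ on them with at most $\eta k^2$ edges. We bound the probability $P_H$ that all edges sampled among these vertices belong to $H$. Let $J_c$ be the set of those vertices whose label is nonzero in clause $c$. Given the sets $J_c$, let $\Phi$ be the number of ways to fill in the nonzero entries so that all edges belong to $H$. Each individual outcome has probability $\pi^k\prod_c\rho^{|J_c|}(1-\rho)^{k-|J_c|}$. Therefore

$$P_H=\pi^k\,\mathbb E\,\Phi,$$

where, under $\mathbb E$, each vertex belongs to each $J_c$ independently with probability $\rho$.

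Put $\omega(J)=1$ if $J$ contains no edge of $H$, and $\omega(J)=3^{|J|}$ otherwise. Let $\mathcal B(J,J')$ be the event that $J\cap J'\ne\emptyset$ or that $J\cup J'$ contains an edge of $H$.

Consider a filling counted by $\Phi$. If $J_c$ contains no edge of $H$, then all nonzero entries in clause $c$ coincide. Choose $\sigma$ to agree with these common values. For $\{c,c'\}\in\mathcal M(\sigma)$, one of $J_c,J_{c'}$ is empty or $\mathcal B(J_c,J_{c'})$ holds, since otherwise the opposite literals would create an edge outside $H$. Hence

$$\Phi\le\sum_\sigma\ \prod_c\omega(J_c)\prod_{\{c,c'\}\in\mathcal M(\sigma)}\mathbf 1\big[J_c=\emptyset\ \text{ or }\ J_{c'}=\emptyset\ \text{ or }\ \mathcal B(J_c,J_{c'})\big].$$

For two independent sets $J,J'$, the event $\mathcal B$ has probability at most $k\rho^2+\eta k^2(2\rho)^2=a^2(1/k+4\eta)$. Also $\mathbb E\,9^{|J|}=(1+8\rho)^k\le e^{8a}$. The Cauchy–Schwarz inequality gives $\mathbb E[3^{|J|+|J'|}\mathbf 1_{\mathcal B}]\le\beta$.

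So in expectation each unpaired clause contributes a factor at most $1+\beta\le2$, and each pair a factor at most $2e^{-a}+\beta\le3e^{-a}$. By independence,

$$\mathbb E\,\Phi\le3^N\,2^N\,(3e^{-a})^{\delta N/2}\le2^{-N}.$$

Summing over the vertex sets and the graphs $H$, statement 2 fails with probability at most $(m\pi)^k2^{k^2}2^{-N}\le(41k)^k2^{k^2-N}$. This tends to zero as $N\to\infty$. □

To pass from sets to points of the simplex we use, for an integer $\ell\ge2$, the penalty

$$\Psi_\ell(x):=\sum_ix_i\,(x_i-1/\ell)^2.$$

On $\Delta_m$ it is nonnegative, and it vanishes exactly at the uniform distributions on $\ell$-sets. Its second and third derivatives have norm at most $6$. Its linear part is constant on $\Delta_m$, and the rest has gradient of norm at most $3$.

**Proof of Theorem 1.2(b).** Let $k=\lfloor\sqrt{\eta/(7680\epsilon)}\rfloor$, let $E$ be the edge set from Lemma 5.1, and put

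$$p(x):=\Psi_{2k}(x)+\sum_{\{i,j\}\in E}x_i^2x_j^2.$$

For $x\in\Delta_m$ and a unit vector $\xi$, expand the second sum at $x+t\xi$ in powers of $t$. Its coefficients are dominated by those of $\big(\sum_i(x_i+t|\xi_i|)^2\big)^2$, and hence by those of $(1+t)^4$. Its derivatives of all orders thus have norm at most $24$. It follows that $p/30$ lies in $\mathcal P_4$ and in every $\mathcal S_r$.

A stable set of size $2k$ gives $\min_{\Delta_m} p=0$. Suppose instead that any $k$ vertices span more than $\eta k^2$ edges. We claim that $p(x)>\eta/(256k^2)$ on $\Delta_m$.

We may assume $p(x)\le1/(64k^2)$. Let $J=\{i:|x_i-\frac1{2k}|\le\frac1{4k}\}$. The mass of $x$ outside $J$ is at most $16k^2\,\Psi_{2k}(x)\le1/4$. Since the entries in $J$ are at most $3/(4k)$, we get $|J|\ge k$. Therefore $p(x)>\eta k^2(4k)^{-4}$, as claimed.

By the choice of $k$, the value of $p/30$ at an $\epsilon$-minimizer is at most $\epsilon$ in the first case and exceeds $\epsilon$ in the second. A few repetitions of the supposed algorithm thus distinguish the two kinds of formulas with probability at least $2/3$. For fixed $\epsilon$ the total time is

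$$N^{O(1)}\exp\Big(\frac{2aN}{k}\Big(\frac c{\sqrt\epsilon}+O(1)\Big)\Big).$$

This is $O(2^{\gamma N})$ if $c$ and $\epsilon$ are small, contrary to Assumption 1. □

### 5.3 Quadratic and cubic polynomials

**Proof of Theorem 1.2(c).** Given a formula as in Assumption 1, take one vertex for each of the at most $3N$ occurrences of a literal. Join two occurrences if they lie in the same clause or are opposite. The degrees are at most $B+2$, and the stability number $\alpha$ is the largest number of clauses that can be satisfied.

With $A$ the adjacency matrix, $p(x)=x^T(I+A)x/(2B+6)$ lies in $\mathcal P_2$ and in every $\mathcal S_r$. By the theorem of Motzkin and Straus [20], its minimum is $1/((2B+6)\alpha)$. An $\epsilon$-minimizer with $\epsilon=\delta/((2B+6)N)$ therefore separates $\alpha=N$ from $\alpha\le(1-\delta)N$. The stated running time would be $2^{o(N)}$. □

**Proof of Theorem 1.2(d).** We reduce from the $k$-clique problem with $k\ge3$, which is W[1]-hard [9]. Introduce a variable for each vertex and each edge of the given graph. Put

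$$\ell=k+\binom k2,\qquad w=\frac1{64\ell^8},\qquad T(x)=\sum_{uv\text{ an edge}}x_ux_vx_{uv},\qquad p=\Psi_\ell-wT.$$

Two variables occur together in at most one monomial of $T$. So on the simplex $0\le T\le1$, and the partial derivatives of $T$ are nonnegative with sum at most $1$. Hence $p/4\in\mathcal P_3$.

The uniform distribution on the vertices and edges of a $k$-clique has $p=-w\binom k2\ell^{-3}$. Conversely, suppose that $p(x)\le-w\big(\binom k2-\frac12\big)\ell^{-3}$. Then $\Psi_\ell(x)\le w$. Round each entry of $x$ to the nearer of $0$ and $1/\ell$, and call the result $\bar x$. By the Cauchy–Schwarz inequality,

$$\sum_i|x_i-\bar x_i|\le2\ell\sum_ix_i\,|x_i-1/\ell|\le2\ell\sqrt w=\frac1{4\ell^3}.$$

So $\bar x$ has exactly $\ell$ nonzero entries, and the integer $\ell^3T(\bar x)$ is at least $\binom k2-\frac34$. The support of $\bar x$ thus contains at least $\binom k2$ edges together with their endpoints, and consequently at most $k$ vertices. These form a $k$-clique.

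An $\epsilon$-minimizer of $p/4$ with $\epsilon=w/(8\ell^3)$ therefore decides the instance, and this $\epsilon$ depends only on $k$. □

## 6 Conclusion

The regular grid gives the right order of exponent when only the Hessian is bounded. Bounds on the third and fourth derivatives allow smaller exponents, because the coordinates of a near-optimal point can then be found from a few of them. Under Gap-ETH, derivatives beyond the fourth bring no further gain in the order of the exponent, although they continue to reduce the number of function values needed.

The algorithms are not practical as they stand, because of the factor $\epsilon^{-O(1/\epsilon)}$. We have not determined whether it can be replaced by $2^{O(1/\epsilon)}$. The best exponent for $\mathcal P_3$ also remains open: it is $O(\epsilon^{-1/2})$, and it cannot be constant unless FPT = W[1].
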